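# Human-Assisted Graph Search with Multiple Targets: NP-Completeness and a Constant-Factor Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *human-assisted graph search*, we select $k$ nodes of an $n$-node directed acyclic graph and ask, in a single batch, whether each of them reaches a hidden target. The answers are truthful, and the goal is to minimize the worst-case number of nodes that may still be targets. For an unknown number of targets, Parameswaran et al. showed that this problem is NP-hard and lies in $\Sigma_2^P$, and they left the gap open. We show that its decision version is NP-complete. Our main result is a deterministic polynomial-time algorithm that comes within a factor $12.5$ of the optimum on every DAG, without exceeding the budget. With at most $2.5(1+1/\varepsilon)^2k$ questions, it comes within a factor $1+\varepsilon$ of the best $k$ questions. With $k$ questions, every constant factor below $1+1/e$ is NP-hard to achieve. In contrast, the single-target problem is NP-hard to approximate within $n^{1-\varepsilon}$ for every fixed $\varepsilon>0$. We also reduce the time needed to solve the multiple-target problem exactly on downward and upward forests from $O(k^2n^6)$ to $O(k^2n^2)$.

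## 1. INTRODUCTION

Questions posted to a crowd-sourcing service cost money, and their answers take time to arrive. It is therefore natural to fix a budget and post all questions at once. The questions must then be informative no matter how they are answered.

Parameswaran, Das Sarma, Garcia-Molina, Polyzotis and Widom [11] formalized this task for graphs as *human-assisted graph search*, or HumanGS. Some nodes of a directed acyclic graph are hidden *targets*, and a question at a node reveals whether a target is reachable from it. We wish to choose $k$ questions so that few candidates remain in the worst case.

EXAMPLE 1.1. *In a workflow, three reports $a_1,a_2,a_3$ read from a join $u$, which reads from two loaders $d_1,d_2$. We direct edges from each step to its inputs, and the targets are the earliest faulty steps. Suppose we ask whether the output of $u$ is wrong. A YES answer rules out $a_1,a_2,a_3$, and a NO answer rules out $u,d_1,d_2$. Thus at most three candidates remain.*

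*We can reach the same conclusion without listing the answers. Each of the disjoint pairs $(a_1,u)$, $(a_2,d_1)$, $(a_3,d_2)$ must lose a member. We will show that pairs of this kind always determine the worst case exactly.* □

Two features make the problem difficult. First, $k$ questions can have $2^k$ consistent outcomes, so it is not evident that we can even evaluate a given choice efficiently. The upper bound in [11] is accordingly $\Sigma_2^P$, and closing the gap to NP-hardness is posed there as an open problem. Second, the objective counts the nodes that *remain*. An algorithm that eliminates a constant fraction as many nodes as the optimum may leave $\Omega(n)$ candidates when the optimum leaves very few.

In this paper we address both difficulties. Our contributions are as follows:

- We show that the worst-case number of candidates, for multiple targets, is the width of a partial order defined by the questions. (Section 3)
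- We show that for a single target, the problem on DAGs is NP-hard to approximate within $n^{1-\varepsilon}$. (Section 4)
- We show that for multiple targets, the problem on DAGs is NP-complete, has a $12.5$-approximation, and has no $(1+1/e-\varepsilon)$-approximation unless $P=NP$. (Sections 5.1 and 5.2)
- We give an exact $O(k^2n^2)$ algorithm for multiple targets on downward and upward forests. (Section 5.3)

We know of no earlier constant-factor approximation for the multiple-target problem on general DAGs. Our algorithm rounds a linear program using ideas from spectral sparsification [1, 3]. Section 6 discusses these ideas and other related work.

## 2. APPLICATIONS AND DIMENSIONS

We use the three dimensions introduced in [11].

**Dimension 1: Single/Multi.** In Single, exactly one node is a target, as when an image is placed in a taxonomy. In Multi, the number of targets is unknown, as in workflow debugging and filter synthesis.

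**Dimension 2: Bounded/Unlimited.** In Bounded, the number of questions is limited. In Unlimited, the targets must be identified exactly. All of our results concern Bounded.

**Dimension 3: DAG/Downward-Forest/Upward-Forest.** The graph is an arbitrary DAG, a rooted forest with edges from parents to children, or a rooted forest with edges from children to parents. Workflows and families of filters generally require arbitrary DAGs, which are our main concern.

## 3. THE HumanGS PROBLEM

Let $G=(V,E)$ be a DAG with $n$ nodes. We write $a\le b$ if $b$ is reachable from $a$, and $a<b$ if in addition $a\ne b$. Let $\mathsf{rset}(u)=\{d:u\le d\}$ and $\mathsf{pset}(u)=\{a:a<u\}$. A *target set* is a nonempty set $U^*\subseteq V$ in which no node reaches another. A question at $u$ returns YES if $\mathsf{rset}(u)$ meets $U^*$, and NO otherwise.

By [11, Theorems 3.3 and 3.4], the *candidate set* left by a set of questions $N$ is $\mathsf{cand}(N,U^*)=\bigcap_{u\in N}\mathsf{cand}(\{u\},U^*)$, where the empty intersection is $V$ and

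$$
\mathsf{cand}(\{u\},U^*)=\begin{cases}V-\mathsf{rset}(u)&\text{if the answer is NO,}\\ V-\mathsf{pset}(u)&\text{if the answer is YES, for Multi,}\\ \mathsf{rset}(u)&\text{if the answer is YES, for Single.}\end{cases}
$$

Let $\mathsf{wcase}(N)$ be the maximum of $|\mathsf{cand}(N,U^*)|$ over all target sets for Multi, and over all one-node target sets for Single.

DEFINITION 3.1 (SINGLE-BOUNDED AND MULTI-BOUNDED). *Given $G$ and an integer $1\le k\le n$, find $N\subseteq V$ with $|N|\le k$ that minimizes $\mathsf{wcase}(N)$. We denote the minimum by $\mathsf{opt}(k)$.*

Additional questions never increase $\mathsf{wcase}$, so requiring $|N|=k$ gives the same problem. The decision version asks whether $\mathsf{opt}(k)$ is at most a given integer.

We now formalize the pairs of Example 1.1.

DEFINITION 3.2 (QUESTION ORDER). *We write $a\prec_N d$ if $a<u\le d$ for some $u\in N$.*

This relation is irreflexive and transitive, so it is a strict partial order on $V$. An *antichain* is a set of pairwise incomparable nodes, and the *width* is the largest size of an antichain.

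THEOREM 3.3 (WORST CASE EQUALS WIDTH). *For Multi, $\mathsf{wcase}(N)$ equals the width of $\prec_N$. In particular, it can be computed in polynomial time by bipartite matching.*

The proof is in Appendix A. Intuitively, two comparable nodes cannot both survive the question between them, while every antichain survives some consistent set of answers.

### 3.1 Summary of Results and Outline

Table 1 compares our results with those of [11]. Section 4 covers Single and Section 5 covers Multi. We explain the ideas in the main text and give all proofs in the Appendix.

| Problem | Graph | Result in [11] | This paper |
|---|---|---|---|
| Single-Bounded | DAG | NP-complete | NP-hard within $n^{1-\varepsilon}$ |
| Multi-Bounded, decision | DAG | NP-hard, in $\Sigma_2^P$ | NP-complete |
| Multi-Bounded, approximation | DAG | none | factor $12.5$; NP-hard within $1+1/e-\varepsilon$ |
| Multi-Bounded, exact | Downward/Upward-Forest | $O(k^2n^6)$ | $O(k^2n^2)$ |

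**Table 1: Summary of Results.** The budget $k$ is part of the input, and $\varepsilon>0$ is any constant.

## 4. SINGLE TARGET NODE

For Single, the candidate set consists of the nodes that would produce the same answers as the target. Single-Bounded is NP-hard by [11, Theorem 4.4]. We show that even the trivial approximation factor $n$ is nearly the best possible.

THEOREM 4.1 (SINGLE-BOUNDED). *For every fixed $0<\varepsilon<1$, it is NP-hard to approximate Single-Bounded on DAGs within a factor $n^{1-\varepsilon}$.*

The proof, in Appendix B, uses a product of many copies of a set cover instance. A small cover lets us nearly identify every coordinate of the target. Without one, a large product set of nodes receives only NO answers.

## 5. MULTIPLE TARGET NODES

### 5.1 Multi-Bounded: DAG

We begin with the open problem of [11, Section 5.1.1]. By Theorem 3.3, a set of questions is a certificate that can be checked in polynomial time. Together with NP-hardness ([11, Theorem 5.2], or Theorem 5.3 below), this gives the following result.

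THEOREM 5.1 (EXACT COMPLEXITY). *The decision version of Multi-Bounded on DAGs is NP-complete.*

The next theorem is our main result.

THEOREM 5.2 (APPROXIMATION). *For Multi-Bounded on any DAG, the following can be computed deterministically:*

*(a) in polynomial time, a set $N$ with $|N|\le k$ and $\mathsf{wcase}(N)\le 12.5\cdot\mathsf{opt}(k)$;*

*(b) for any rational $\varepsilon>0$, in time polynomial in the input size and $1/\varepsilon$, a set $N$ with $|N|\le 2.5(1+1/\varepsilon)^2k$ and $\mathsf{wcase}(N)\le(1+\varepsilon)\,\mathsf{opt}(k)$.*

A constant factor in part (a) is unavoidable unless $P=NP$.

THEOREM 5.3 (LOWER BOUND). *For every fixed $0<\varepsilon<1/e$, it is NP-hard to approximate Multi-Bounded on DAGs within a factor $1+1/e-\varepsilon$.*

The proofs are in Appendices C.5 and C.6. We now describe the algorithm behind Theorem 5.2.

### 5.2 Multi-Bounded: The Approximation Algorithm

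We first allow questions to be asked fractionally, with a rational budget $0<\kappa\le n$. The variable $x_u$ is the extent to which we ask $u$. A pair $a<u\le d$ is represented by flow from $a$ through $u$ to $d$. We use variables $f(a,u)$ for $a<u$ and $g(u,d)$ for $u\le d$, and we take $f$ and $g$ to be zero on all other pairs. All variables are nonnegative. Let $L(\kappa)$ be the optimum of the following linear program:

$$
\begin{aligned}
\text{minimize}\quad & n-\textstyle\sum_u F_u\\
\text{subject to}\quad & \textstyle\sum_a f(a,u)=F_u=\sum_d g(u,d) &&\text{for all }u,\\
& \textstyle\sum_u f(v,u)\le 1,\quad \sum_u g(u,v)\le 1 &&\text{for all }v,\\
& f(v,u)\le x_u,\quad g(u,v)\le x_u &&\text{for all }u,v,\\
& \textstyle\sum_u x_u\le\kappa .
\end{aligned}\tag{1}
$$

The first lemma shows that shrinking the fractional budget costs only a proportional factor in the objective.

LEMMA 5.4 (SMALLER BUDGETS). *For every integer $j\ge1$, we have $L(k/j)\le j\cdot\mathsf{opt}(k)$.*

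Fix an optimal solution of (1). Define vectors $f_u=f(\cdot,u)$ and $g_u=g(u,\cdot)$ in $\mathbb R^V$, and let $B_u=f_ug_u^\top+g_uf_u^\top$. With $S=\{u:F_u>0\}$, put

$$
T=\sum_{u\in S}\frac{B_u}{2F_u},\qquad D=\sum_{u\in S}\frac{f_uf_u^\top+g_ug_u^\top}{2F_u}.
$$

The second lemma shows that a single matrix inequality controls all possible answers at once.

LEMMA 5.5 (MATRIX CERTIFICATE). *Let $N\subseteq S$ and $\tau>1$. If $I-\tau T+\sum_{u\in N}y_uB_u$ is positive definite for some real numbers $y_u$, then*

$$\mathsf{wcase}(N)\le\frac{\tau}{\tau-1}\,L(\kappa).$$

Intuitively, most of the flow that starts in a large maximum antichain also ends there, so $T$ is large on its indicator vector. None of this internal flow passes through a node of $N$, so the terms $y_uB_u$ cannot compensate.

It remains to find a certificate with few terms. This is possible because each $B_u$ has rank two and $\operatorname{tr}D\le\kappa$, however large $n$ is. Choose rational numbers $\tau>1$ and $0<\rho<1/\tau$, and set

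$$
c=1-\rho\tau,\qquad t_0=\frac{\rho c}{\tau(1-\rho^2)},\qquad \mu=\frac{\ln c}{\ln(1-\rho^2)}-\frac12 .
$$

Note that $0<c<1-\rho^2$, so $0<t_0<1$ and $\mu>0$. Algorithm 1 keeps the matrix

$$
M(t,y)=I-\tau\big((1-t)\rho D+tT\big)+\sum_{u\in S}y_uB_u
$$

positive definite while moving $t$ from $t_0$ to $1$.

**Algorithm 1:** Multi-Bounded DAG

**Data**: an optimal solution of (1), and parameters $\rho,\tau$

**Result**: a set $N$ of nodes at which to ask questions

1. Set $N:=\emptyset$, $y:=0$ and $t:=t_0$. If $S=\emptyset$, return $N$.
2. Increase $t$, possibly by zero, until $t=1$ or $\operatorname{tr}\big(M(t,y)^{-1}(\rho D-T)\big)\le0$. If $t=1$, return $N$.
3. Let $R:=M(t,y)^{-1}$. Find $u\in S$ such that $\alpha=f_u^\top Rf_u$, $\beta=g_u^\top Rg_u$ and $\gamma=f_u^\top Rg_u$ satisfy $2\gamma\ge\rho(\alpha+\beta)$. Add $u$ to $N$, add $\gamma/(\alpha\beta-\gamma^2)$ to $y_u$, and go to Step 2.

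Step 2 never decreases the determinant of $M$, and Step 3 multiplies it by at least $1/(1-\rho^2)$. The determinant starts at no less than $(1-\rho^2)^{\mu\kappa}$ and never exceeds $1$. This bounds the number of questions.

LEMMA 5.6 (ROUNDING). *Algorithm 1 can be implemented in time polynomial in $n$, $\mu$ and the bit lengths of $\kappa,\rho,\tau$, so that it returns a set $N$ with*

$$|N|\le1.001\,\mu\kappa\qquad\text{and}\qquad\mathsf{wcase}(N)\le\frac{\tau}{\tau-1}L(\kappa).$$

The factor $1.001$ accounts for finite precision. For Theorem 5.2(a), we solve (1) with a third of the budget and let the rounding triple it.

### 5.3 Multi-Bounded: Downward/Upward-Forest

Theorem 3.3 also simplifies the problem on forests. The only information a subtree must pass to its parent is its number of questions, its width, and one count of incomparable nodes.

THEOREM 5.7 (FORESTS). *Multi-Bounded on a downward-forest or an upward-forest of any arity can be solved exactly in $O(k^2n^2)$ time.*

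This improves the $O(k^2n^6)$ bound of [11, Theorem 5.5]. The proof is in Appendix C.7. We treat both orientations directly rather than use the edge reversal of [11, Theorem 5.4], because reversal can change the optimum. For instance, take a root with one child, which in turn has two leaf children. Then $\mathsf{opt}(1)=3$ in the downward orientation and $\mathsf{opt}(1)=2$ in the upward one.

## 6. RELATED WORK

The closest work is [11], which introduced the model and the pruning rules that we use. It also proved NP-hardness by reductions from max-cover. Our proof of Theorem 5.3 uses a similar three-layer graph, combined with Feige's gap theorem [6].

Later work has concentrated on *interactive* graph search, in which questions depend on earlier answers. Tao, Li and Li [13] and Lu et al. [9, 10] study a single target. Zhu et al. [15] study multiple targets on trees under a budget, using the $O(k^2n^6)$ algorithm of [11] as their offline baseline. Wu et al. [14] study multiple targets on DAGs. These works optimize different objectives and do not bound the quality of a single batch.

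Our rounding follows the approach of Batson, Spielman and Srivastava [1], who build a sparse sum of matrices one term at a time under a barrier function. Cohen, Nelson and Woodruff [3] give a version of that theorem that depends on stable rank rather than dimension. For $\kappa\ge1$, their theorem could replace Algorithm 1, giving $O(\tau^2\kappa)$ questions with an unspecified constant. We use a direct determinant argument to obtain explicit constants. The update in Step 3 is a coordinate step of the kind used in Gaussian covariance selection [4, 12]. The constraints that tie the flow to $x_u$ in (1) are familiar from facility location. Our contribution is the reduction of graph search to such a matrix problem, through Theorem 3.3 and Lemmas 5.4 and 5.5.

## 7. CONCLUSIONS AND FUTURE WORK

We showed that Multi-Bounded on DAGs is NP-complete and has a constant-factor approximation, but no polynomial-time approximation scheme unless $P=NP$. Single-Bounded, which had the lower of the two known complexity bounds, is much harder to approximate.

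The best factor for Multi-Bounded remains open between $1+1/e$ and $12.5$. We also do not know whether the quadratic dependence on $1/\varepsilon$ in Theorem 5.2(b) is necessary. Finally, our algorithm solves a linear program with $O(n^2)$ variables, and a faster combinatorial algorithm would be useful for large graphs.

# APPENDIX

## Outline

Appendix A proves the width characterization. Appendix B covers Single-Bounded, and Appendix C covers Multi-Bounded. Besides polynomial-time linear programming and rational linear algebra [8], we use three known results.

- **Chains [5, 7].** A finite partial order of width $w$ can be partitioned into $w$ chains. If it has $n$ elements, then $n-w$ is the size of a maximum matching in the bipartite graph that joins a left copy of $a$ to a right copy of $d$ whenever $a\prec d$.
- **Set cover [2].** For every constant $h\ge1$, given a set system and an integer $q$, it is NP-hard to distinguish the case that $q$ sets cover all items from the case that no collection of at most $hq$ sets does.
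- **Max-cover [6, Theorem 5.3 and its proof].** For every constant $\delta>0$, given a set system and an integer $k$, it is NP-hard to distinguish the case that $k$ sets cover all items from the case that any $k$ sets cover at most a $1-1/e+\delta$ fraction of them.

## A. The HumanGS Problem

### A.1 Proof of Theorem 3.3

PROOF. Suppose $a<u\le d$ with $u\in N$. A YES answer at $u$ eliminates $a$, and a NO answer eliminates $d$. Hence every candidate set is an antichain of $\prec_N$.

Conversely, let $C$ be a nonempty antichain of $\prec_N$. Let $U^*$ consist of the nodes of $C$ that reach no other node of $C$. This is a valid target set, and every node of $C$ reaches it. So a question at $u\in N$ returns YES exactly when $u$ reaches a node of $C$.

If the answer is NO, then $\mathsf{rset}(u)$ is disjoint from $C$. If it is YES, then $u\le d$ for some $d\in C$. In that case $\mathsf{pset}(u)$ is disjoint from $C$, since $a<u$ implies $a\prec_N d$. Therefore $C\subseteq\mathsf{cand}(N,U^*)$, and $\mathsf{wcase}(N)$ equals the width.

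We can compute $\prec_N$ from the transitive closure of $G$, and its width from the matching formula above. □

## B. Single-Bounded

### B.1 Proof of Theorem 4.1

PROOF. Fix an integer $d\ge4$ with $d+1>4/\varepsilon$. Take a set cover instance with items $[m]=\{1,\dots,m\}$, with $s$ sets, with $q\le s$, and with gap $h=2d$. Let $R=(4dms)^d$, so that

$$m^d\le R/2,\qquad 2ds\le R,\qquad 2^{d+1}\le R.$$

We create a *point* for each element of $([R]\times[m])^d$. We also create a *test* $(i,r,X)$ for each $i\in[d]$, each $r\in[R]$ and each set $X$. This test has an edge to every point whose $i$th coordinate lies in $\{r\}\times X$. There are $dRs\le R^2/2$ tests, and $n=(Rm)^d+dRs\le R^{d+1}$. The construction takes polynomial time because $d$ is fixed. The budget is $k=dRq$.

Suppose $q$ sets cover all items. Ask $(i,r,X)$ for all $i$, all $r$ and all $X$ in the cover. The answers for a point determine the $[R]$-component of each of its coordinates. Hence at most $m^d$ points share the same answers, and

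$$\mathsf{opt}(k)\le m^d+dRs\le R^2.$$

Suppose instead that no collection of at most $2dq$ sets covers all items, and let $|N|\le k$. For each $i$, at least $R/2$ values of $r$ have at most $2dq$ tests $(i,r,\cdot)$ in $N$. For each such $r$, choose an item $z$ missed by the corresponding sets, and call $(r,z)$ *hidden* in coordinate $i$. At least $(R/2)^d$ points are hidden in every coordinate. Each of these points, unless it belongs to $N$, produces only NO answers. Thus

$$\mathsf{wcase}(N)\ge(R/2)^d-k\ge2R^{d-1}-R^2\ge R^{d-1}.$$

The ratio between the two cases is at least $R^{d-3}\ge n^{1-4/(d+1)}>n^{1-\varepsilon}$. □

## C. Multi-Bounded

### C.1 Proof of Lemma 5.4

PROOF. Let $N^*$ be an optimal set of at most $k$ questions. By Theorem 3.3, we can partition $V$ into $\mathsf{opt}(k)$ chains of $\prec_{N^*}$. Set $x_u=1/j$ for $u\in N^*$, and $x_u=0$ otherwise.

Consider one chain $v_1\prec_{N^*}\dots\prec_{N^*}v_m$. For each $i<m$, choose $u_i\in N^*$ with $v_i<u_i\le v_{i+1}$. These nodes are distinct, because $u_i\le v_{i+1}<u_{i+1}$. For all $1\le i\le m-j$ and $i\le\ell<i+j$, set

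$$f(v_i,u_\ell)=g(u_\ell,v_{i+j})=1/j.$$

These variables exist since $v_i<u_\ell\le v_{i+j}$. In other words, we send one unit from $v_i$ to $v_{i+j}$ and divide it equally among $j$ distinct questions. We do this for every chain and set all other flow variables to zero.

Each node lies in one chain, so it sends at most one unit and receives at most one unit. Flow is conserved at each question, and each nonzero flow variable equals the corresponding $x_u$. Hence (1) is satisfied with $\kappa=k/j$. A chain with $m$ nodes contributes at least $m-j$ units, so $\sum_uF_u\ge n-j\cdot\mathsf{opt}(k)$. □

### C.2 Proof of Lemma 5.5

PROOF. Write $L=L(\kappa)$. Let $C$ be a maximum antichain of $\prec_N$, and let $z$ be its indicator vector.

We first show that $C$ is *convex*: if $a\le v\le d$ with $a,d\in C$, then $v\in C$. For $w\in C$, the relation $v\prec_Nw$ would imply $a\prec_Nw$, and $w\prec_Nv$ would imply $w\prec_Nd$. So $C\cup\{v\}$ is an antichain, and $v\in C$ by maximality.

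Next we show that $z^\top Tz\ge|C|-L$. Define

$$P(a,d)=\sum_{u\in S}\frac{f(a,u)\,g(u,d)}{F_u}.$$

By (1), the entries of $P$ are nonnegative and sum to $n-L$, and every row and column sums to at most $1$. Also, $P(a,d)>0$ implies $a<d$.

Let $Y$ be the set of nodes outside $C$ that are reachable from $C$, and let $X=V-(C\cup Y)$. A node of $C$ reaches only nodes of $C\cup Y$. By convexity, a node of $Y$ reaches only nodes of $Y$. So whenever $P(a,d)>0$, we have $a\in X$, or $d\in Y$, or $a,d\in C$. It follows that

$$n-L\le|X|+|Y|+\sum_{a,d\in C}P(a,d)=n-|C|+z^\top Tz,$$

as claimed.

Finally, let $u\in N$. If both $f_u^\top z$ and $g_u^\top z$ were nonzero, there would be $a,d\in C$ with $a<u\le d$. Hence $z^\top B_uz=2(f_u^\top z)(g_u^\top z)=0$. Positive definiteness now gives

$$0<|C|-\tau z^\top Tz\le|C|-\tau(|C|-L).$$

Thus $|C|<\tau L/(\tau-1)$, and Theorem 3.3 completes the proof. □

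### C.3 Proof of Lemma 5.6: Exact Arithmetic

PROOF. If $S=\emptyset$, then $L(\kappa)=n$ and the claim is trivial. Assume $S\ne\emptyset$, and let $\Delta=-\ln(1-\rho^2)$. Here we prove that, in exact arithmetic, Step 3 runs at most $\mu\kappa$ times and $M$ stays positive definite. Appendix C.4 handles precision. We use $\preceq$ for the positive semidefinite order.

*Properties of the matrices.* For $u\in S$, the vectors $f_u$ and $g_u$ are nonzero and have disjoint supports. So $\operatorname{tr}B_u=0$ and $\operatorname{tr}T=0$. Both $\|f_u\|^2$ and $\|g_u\|^2$ are at most $x_uF_u$, so

$$\operatorname{tr}D\le\kappa.\tag{2}$$

For any vector $z$, Cauchy–Schwarz gives $(f_u^\top z)^2\le F_u\sum_af(a,u)z_a^2$, and likewise for $g_u$. Summing over $u$ and using (1), we obtain $D\preceq I$. The matrices

$$D_\pm=\frac{D\pm T}{2}=\sum_{u\in S}\frac{(f_u\pm g_u)(f_u\pm g_u)^\top}{4F_u}$$

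are positive semidefinite, sum to $D$, and each have trace $\frac12\operatorname{tr}D$. In particular, $\|T\|\le1$.

For $t\le1$ we have $\operatorname{tr}M(t,y)=n-\tau\rho(1-t)\operatorname{tr}D\le n$. By the inequality of arithmetic and geometric means,

$$\ln\det M(t,y)\le0\quad\text{whenever }t\le1\text{ and }M(t,y)\text{ is positive definite.}\tag{3}$$

*Step 1.* By the choice of $t_0$, we have $\tau t_0=\rho c/(1-\rho^2)$ and $\tau\rho(1-t_0)=1-c/(1-\rho^2)$. Therefore

$$M(t_0,0)=I-D+\frac{c}{1-\rho^2}(D-\rho T)=(I-D)+\frac{c}{1+\rho}D_++\frac{c}{1-\rho}D_-.$$

Let $v$ be a unit eigenvector of this matrix. Its eigenvalue is a convex combination of $1$, $c/(1+\rho)$ and $c/(1-\rho)$, with weights $v^\top(I-D)v$, $v^\top D_+v$ and $v^\top D_-v$. So the matrix is positive definite. Using concavity of the logarithm and summing over an orthonormal eigenbasis, we obtain

$$\ln\det M(t_0,0)\ge\frac{\operatorname{tr}D}{2}\ln\frac{c^2}{1-\rho^2}=-\mu\Delta\operatorname{tr}D\ge-\mu\kappa\Delta.\tag{4}$$

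*Step 2.* On the interval of $t$ where $M(t,y)$ is positive definite, $\ln\det M(t,y)$ is concave in $t$, with derivative $\tau\operatorname{tr}\big(M^{-1}(\rho D-T)\big)$. The step increases $t$ only while this derivative is positive. So the determinant does not decrease, and no eigenvalue can reach zero.

*Step 3.* On entering this step we have $\operatorname{tr}(RT)\ge\rho\operatorname{tr}(RD)$. Writing $\alpha_u,\beta_u,\gamma_u$ for the three quantities at $u$, this says

$$\sum_{u\in S}\frac{2\gamma_u-\rho(\alpha_u+\beta_u)}{2F_u}\ge0.$$

Hence a suitable $u$ exists, and it satisfies $\gamma\ge\rho\sqrt{\alpha\beta}>0$. Since $R$ is positive definite and $f_u,g_u$ are linearly independent, we also have $\gamma^2<\alpha\beta$. By the matrix determinant lemma,

$$\frac{\det(M+sB_u)}{\det M}=\det\begin{pmatrix}1+s\gamma&s\beta\\ s\alpha&1+s\gamma\end{pmatrix}=1+2s\gamma-s^2(\alpha\beta-\gamma^2).$$

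This ratio increases as $s$ goes from $0$ to $\gamma/(\alpha\beta-\gamma^2)$, so the matrix stays positive definite. Its final value is

$$\frac{1}{1-\gamma^2/(\alpha\beta)}\ge\frac1{1-\rho^2}.$$

Thus each execution of Step 3 raises $\ln\det M$ by at least $\Delta$. By (3) and (4), there are at most $\mu\kappa$ executions. The algorithm stops with $t=1$, with $y$ supported on $N$, and with $M(1,y)=I-\tau T+\sum_{u\in N}y_uB_u$ positive definite. Lemma 5.5 gives the bound on $\mathsf{wcase}(N)$. □

### C.4 Proof of Lemma 5.6: Finite Precision

PROOF. We use a rational optimal solution of (1) of polynomial bit length. Put

$$\eta=\rho^2/4000\le\Delta/4000,\qquad\lambda=c^n/(3n^n).$$

Let $b$ be the least positive integer with $2(\tau+n)2^{-b}\le\eta\lambda/(2n)$. Its value is polynomially bounded. We round the stopping point in Step 2 and the increment in Step 3 up to multiples of $2^{-b}$.

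We claim, by induction, that each rounding preserves positive definiteness and loses at most $\eta$ in $\ln\det M$. Suppose this has held so far. Every completed round of Steps 2 and 3 has then gained at least $\Delta-2\eta>0$. So the matrix $M$ produced by the next exact step is positive definite and has $\ln\det M\ge-\mu\kappa\Delta-\eta$. Since $\mu\Delta\le\ln(1/c)$ and $\kappa\le n$, we get $\det M\ge c^n/3$. All eigenvalues of $M$ are at most $\operatorname{tr}M\le n$, so all are at least $\lambda$.

We have $\|\tau(\rho D-T)\|\le2\tau$ and $\|B_u\|\le2n$. Rounding therefore adds to $M$ a symmetric matrix of norm at most $\eta\lambda/(2n)$. The resulting matrix $M'$ satisfies $M'\succeq(1-\frac{\eta}{2n})M$, which proves the claim.

It remains to find the rounded stopping point in Step 2. Let $t^*$ be the exact one. By concavity, a value $t'\in[t,1]$ is less than $t^*$ exactly when $t'<1$, the matrix $M(t',y)$ is positive definite, and the trace in Step 2 is positive at $t'$. We can test this in rational arithmetic, so binary search finds the rounded point with $O(b)$ tests. At that point, either $t=1$ or, again by concavity, the trace is nonpositive. Hence Step 3 remains valid.

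Each completed round gains at least $\Delta-2\eta\ge0.9995\Delta$. By (3) and (4), there are at most $1.001\mu\kappa$ rounds. The entries of $M$ are always bounded by $n$ in absolute value, so each increment $s$ in Step 3 satisfies $s\,f(a,u)g(u,d)\le2n$ for all $a,d$. Thus all stored numbers have polynomial bit length, and the running time is as stated. Lemma 5.5 applies to the final matrix as before. □

### C.5 Proof of Theorem 5.2

PROOF. (a) Take $\kappa=k/3$, $\rho=3/5$ and $\tau=25/19$. Then $c=4/19$ and

$$\mu=\frac{\ln(19/4)}{\ln(25/16)}-\frac12<2.992.$$

Lemma 5.6 gives $|N|\le1.001\mu k/3\le k$. Together with Lemma 5.4 for $j=3$, it also gives

$$\mathsf{wcase}(N)\le\frac{25}{6}L(k/3)\le12.5\cdot\mathsf{opt}(k).$$

(b) Take $\kappa=k$, $\tau=1+1/\varepsilon$ and $\rho=0.7/\tau$. Then $c=0.3$ and $\mu\le\ln(10/3)/\rho^2<2.46\,\tau^2$. Hence $|N|\le2.5\,\tau^2k$. Since $\tau/(\tau-1)=1+\varepsilon$, Lemma 5.4 for $j=1$ gives $\mathsf{wcase}(N)\le(1+\varepsilon)\,\mathsf{opt}(k)$. □

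### C.6 Proof of Theorem 5.3

PROOF. Take a max-cover instance with $m$ items, $s$ sets, budget $k\le s$ and gap parameter $\delta$. Let $R=\lceil s/\delta\rceil$. We build a DAG with three layers: a set $A$ of $Rm$ nodes, one node for each set, and $R$ copies of each item. Every node of $A$ has an edge to every set node. Every set node has an edge to all copies of its items. The budget remains $k$.

Suppose $k$ sets cover all items, and let $N$ consist of their nodes. Then $a\prec_Nd$ for every $a\in A$ and every item copy $d$. This gives $Rm$ disjoint comparable pairs, so

$$\mathsf{wcase}(N)\le n-Rm=Rm+s\le(1+\delta)Rm.$$

Suppose instead that any $k$ sets miss at least $(1/e-\delta)m$ items, and let $|N|\le k$. Let $C$ consist of $A$ and all item copies that are neither in $N$ nor below a set node of $N$. If $a<u\le d$ with $a,d\in C$ and $u\in N$, then $u\notin A$. So $d$ is an item copy, and $u$ is either $d$ or a set node above it, contrary to the definition of $C$. Thus $C$ is an antichain of $\prec_N$, and

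$$\mathsf{wcase}(N)\ge Rm+(1/e-\delta)Rm-k\ge(1+1/e-2\delta)Rm.$$

For a sufficiently small constant $\delta$, the ratio between the two cases exceeds $1+1/e-\varepsilon$. □

### C.7 Proof of Theorem 5.7

PROOF. Fix $N$. Within the subtree of a node $v$, the order $\prec_N$ depends only on the questions in that subtree. Let $w(v)$ be its width there. Let $Z(v)$ consist of $v$ and the nodes of its subtree that are incomparable with $v$, and let $z(v)=|Z(v)|$.

The set $Z(v)$ is an antichain. Indeed, if $a\prec_Nd$ within the subtree, then $v\prec_Nd$ in a downward-forest and $a\prec_Nv$ in an upward-forest. Every antichain of the subtree that contains $v$ lies in $Z(v)$. The antichains that avoid $v$ are exactly the unions of antichains of the children's subtrees. Hence, with sums ranging over the children $v'$ of $v$,

$$w(v)=\max\Big\{z(v),\ \sum_{v'}w(v')\Big\}.$$

By Theorem 3.3, $\mathsf{wcase}(N)$ is the sum of $w$ over the roots.

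Define $p(v)=0$ if the forest is downward and $v\in N$, and $p(v)=z(v)$ otherwise. Definition 3.2 gives

$$z(v)=\begin{cases}1&\text{if the forest is upward and }v\in N,\\ 1+\sum_{v'}p(v')&\text{otherwise.}\end{cases}$$

For each node $v$, we build a table indexed by the number of questions in its subtree, at most $k$, and by the value $p(v)$. Each entry stores the least attainable $w(v)$. Keeping only the least value is valid, because the recurrence for $w$ is monotone and the recurrence for $z$ does not involve $w$.

We merge the children's tables one at a time, adding the numbers of questions, the values $p$ and the values $w$. We then try both $v\in N$ and $v\notin N$ and apply the recurrences. Finally, we merge the tables of the roots in the same way, take the smallest entry, and trace back the choices.

A table for a group of subtrees with $n_1$ nodes has $O(kn_1)$ entries. Merging groups with $n_1$ and $n_2$ nodes therefore takes $O(k^2n_1n_2)$ time. Each pair of nodes lies on opposite sides of at most one merge, so all merges take $O(k^2n^2)$ time. The remaining work is $O(kn)$ per node. □
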